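# Learning And-Or Trees of Bernoulli Templates at Any Depth with Performance Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barbu, Wu and Wu [4] proved that two rounds of EM recover a well separated mixture of Bernoulli templates, which is an And-Or graph with a single Or-node. This paper treats And-Or trees of any depth. The tree, the shapes of its parts, the templates and the weights are all unknown, and we assume only that the parts are spatially compact. We give a layer-by-layer algorithm that runs in quasi-polynomial time and outputs an And-Or graph within Wasserstein distance $\epsilon$ of the true distribution. This means that generated and true images can be paired so that on average they differ in at most a fraction $\epsilon$ of the sites. No separation, rank or correlation condition is needed. If the branches of every Or-node are separated and the parts are not too small, the method also recovers the exact template behind a new noisy image, at any noise level below $1/2$. The same algorithm learns every hidden Markov model in Wasserstein distance. We show that statistical query algorithms need quasi-polynomial time for our problem.

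## 1 Introduction

An And-Or graph [26] describes an object as a composition of parts. Each part has several alternative forms, and each form is again a composition of smaller parts. The same model is known in machine learning as a sum-product network [22]. Several practical methods learn such hierarchies from unlabeled examples [12, 24, 25], but they come without performance guarantees. The difficulty is that a part cannot be recognized before its sub-parts are known, while the useful sub-parts depend on the context.

Barbu, Wu and Wu [4] analyzed one layer of this problem. Extending the work of Dasgupta and Schulman [7], they showed that a two-round EM algorithm recovers a separated mixture of binary templates under switching noise. They were motivated by the learning of objects and their parts. One layer is now understood much better. Separation is unnecessary when the noise level is known [8], and mixtures of $k$ arbitrary binary product distributions can be learned in time $O_k((n/\epsilon)^{O(k^2)})$ [6].

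For deep models, the results we know are of three kinds. The first kind bounds the sample size when the structure is given [1, 15]. The second gives efficient algorithms under nondegeneracy conditions, which make the hidden variables visible in low-order statistics [5, 18, 20, 21]. The third is negative. Deep models can encode noisy parities, so learning them in total variation is believed to be intractable [14, 21].

In this paper we show that this obstacle disappears when errors are measured by the fraction of sites that must be changed. A parity can be repaired by changing one site. An object category, or a constraint among large parts, cannot. We prove that all structure of the second type can be learned in quasi-polynomial time, however deep the tree is. When the separation condition of [4] is imposed at every Or-node, every choice in the tree is of the second type at its own scale, and the templates can be recovered exactly.

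Accurate prediction per site, which is possible for any hidden Markov model [23], does not give such a guarantee. For example, let the data be all zeros or all ones. A Markov chain that switches rarely has a tiny Kullback-Leibler error per site, yet its long samples are about half zeros and half ones. Low-order statistics do not suffice either. Section 5 exhibits two trees that are far apart and have the same marginals up to order $n^{\Omega(1/\ln\ln n)}$.

The proof uses several known ideas. The distance is Ornstein's $\bar d$, and we control it by Marton's inequality [19]. Approximating a measure in this distance by a mixture of products is the theme of Eldan [9] and Austin [3]. We build mixtures greedily, as in [16]. We solve a mean-field problem (see [13]) by exhaustive sampling, as in [2, 17]. Discarding thin margins of a grid is a standard device in geometric approximation schemes. The new ingredient is a recursion in which the number of labels stays fixed and the error grows only additively from one layer to the next.

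Section 2 gives the algorithm and the main theorems. Sections 3 and 4 contain the steps of the analysis, Section 5 gives examples and limits, and Section 6 is a discussion. The main theorems are deduced in Section 4, and the proofs of the intermediate results are in the appendix.

## 2 Layered learning with performance guarantee

### 2.1 Model and algorithm

An image assigns a symbol from a finite alphabet $\Sigma$ to each of the $n$ sites of a cube $\Lambda\subset\mathbb Z^d$. The dimension $d$ is fixed. Sites outside $\Lambda$ show a fixed blank symbol $0\in\Sigma$.

An *And-Or tree* is a rooted tree in which each node $v$ has a nonempty *region* $S_v\subset\Lambda$. The root has region $\Lambda$.

- A leaf has one site, and draws its symbol from an arbitrary distribution.
- The regions of the children of an And-node partition its region. The children generate their contents independently.
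- The children of an Or-node have the same region as the node. One child is chosen, with arbitrary weights, to generate the content.

A node is *active* if it is reached in this process. Different branches of an Or-node may divide its region in unrelated ways. We are given a bound $s\ge|\Sigma|\ge 2$ on the number of nodes, so that $n\le s$. A Bernoulli template is an And-node over binary leaves, and the model of [4] is one Or-node over such templates.

Let $\operatorname{side}(S)$ be the number of sites along an edge of the smallest axis-parallel cube containing $S$.

**Definition 1.** The tree is *$\kappa$-compact* if $|S_v|\ge\kappa\operatorname{side}(S_v)^d$ for every Or-node $v$.

Apart from this condition the regions may have any shape, and they need not be connected.

For two strings of equal length, let $D(x,y)$ be the fraction of positions where they differ. The Wasserstein distance $W(P,Q)$ is the minimum of $E[D(x,y)]$ over all couplings of $x\sim P$ and $y\sim Q$. A function $g$ is *Lipschitz* if $|g(x)-g(y)|\le D(x,y)$ for all $x,y$.

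The algorithm works on a *window* $\Omega\subset\mathbb Z^d$, which is a cube whose side is a power of two and at most $4s$. To learn the whole image, take a smallest window containing $\Lambda$. This changes distances by a factor of at most $2^d$.

The window is divided into *cells* in a fixed way. Let $b$ be the power of two specified in Section 2.2. The window itself is a cell. A cell of side greater than $b$ is split into $r=b^d$ equal cubes, called its children. The other cells are *bottom cells*, and they have height $0$. The cells are unrelated to the regions of the unknown tree.

For each cell $A\ne\Omega$ we learn a randomized *encoder*, which maps the content $x_A$ to a label $t\in[K]=\{1,\dots,K\}$. We also learn *decoders* $H_{A,t}$, which are distributions on $\Sigma^A$. Labels that the encoder never uses are decoded as blank. If $A$ has children $B_1,\dots,B_r$, their encoders are run independently and produce a *label string* $\sigma\in[K]^r$. We write $H_\sigma=\bigotimes_i H_{B_i,\sigma_i}$.

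**Algorithm 1. Layered learning of And-Or trees**

*Input:* independent examples. *Output:* an And-Or graph $\hat P$ and an encoder.

1. **Masking.** In every example and every cell $B\neq\Omega$, blank the sites of $B$ whose $\ell_\infty$ distance from $\mathbb Z^d\setminus B$ is at most $\eta\operatorname{side}(B)$.
2. **Bottom cells.** The label of a bottom cell is its content. The decoder is the point mass at that content.
3. **Rounds.** For every other cell $A\ne\Omega$, in order of increasing height:
   - (a) Let $\hat\nu$ be the empirical law of the label string on $m$ fresh examples. Put $\mu(\sigma)=\frac12(\hat\nu(\sigma)+K^{-r})$.
   - (b) Start with $T=1$ and the uniform distribution $p_1$ on $[K]^r$. Repeat the following. Put
   $$M=e^{-\beta}\sum_{t\le T}p_t,\qquad U=\{\sigma: M(\sigma)<\mu(\sigma)\}.$$
   Find a product distribution $p$ on $[K]^r$ that maximizes
   $$F(p)=\beta\,p(U)-KL(p\|\mu)$$
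   up to an additive error $1$. If $F(p)\le2\alpha\beta$, stop. Otherwise increase $T$ by one and set $p_T=p$.
   - (c) **E-step.** The encoder of $A$ computes $\sigma$ and outputs $t$ with probability $p_t(\sigma)/\sum_{t'}p_{t'}(\sigma)$.
   - (d) The decoder is $H_{A,t}=\bigotimes_i\sum_u p_{t,i}(u)H_{B_i,u}$, where $p_{t,i}$ is the $i$-th factor of $p_t$.
4. **Root.** The *code* of an image is the label string $\sigma$ of $\Omega$. Let $\hat\nu$ be its empirical law on $m$ fresh examples, and output $\hat P=\sum_\sigma\hat\nu(\sigma)H_\sigma$.

Step 3(d) is an And-node over Or-nodes, so $\hat P$ is an And-Or graph with shared nodes. If $\Omega$ is itself a bottom cell, the code is the content $x$, the decoder $H_x$ is the point mass at $x$, and $\hat P$ is the empirical distribution. Running times count operations on real numbers.

### 2.2 Notation

The accuracy $\epsilon$ and the failure probability $\delta$ lie in $(0,1)$. The other parameters are defined in the following order.

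- $h=\lceil\log_2s\rceil+2$ bounds the height of $\Omega$.
- $\eta=\epsilon/(4dh)$ is the relative width of the margins.
- $k=(s+1)^{J}$, with $J=\lceil h(5/\eta)^d/\kappa\rceil$, bounds the number of hidden states of a cell.
- $\alpha=\epsilon/(10h)$ controls the error of one round.
- $w=\alpha\delta/(4hk)$ is the probability below which a state is called rare.
- $b\ge2$ is the least power of two with $r=b^d\ge\alpha^{-2}\ln\frac{12}{w\alpha}$.
- $\beta=\alpha^{-1}\left(r\ln k+\ln\frac2w\right)$.
- $K=\lceil3e^\beta/\alpha\rceil$ is the number of labels. Note that $K\ge|\Sigma|^r$, as Step 2 requires.
- $m=\lceil\alpha^{-2}K^{2r}\ln(2|\Omega|K^r/\delta)\rceil$.

### 2.3 Main results

**Theorem 1.** Let $P$ be the law, on a window $\Omega$, of the image generated by a $\kappa$-compact And-Or tree with at most $s$ nodes. Algorithm 1 uses time and examples at most
$$\exp\left(\operatorname{poly}\left(\frac{\ln(s/\delta)}{\kappa\epsilon}\right)\right),$$
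and its code has $\operatorname{poly}(\ln(s/\delta)/(\kappa\epsilon))$ bits. With probability at least $1-\delta$ its output satisfies:

a) $W(P,\hat P)\le\epsilon$.

b) For every Lipschitz function $g$, a new example $x\sim P$ and its code $\sigma$ satisfy
$$\Pr\left(\left|g(x)-E_{y\sim H_\sigma}[g(y)]\right|>\epsilon\right)\le\delta .$$

Part a) says that the tree is learned as a generative model. Part b) says that a code of polylogarithmic length, learned without supervision, retains every robust property of the image. For instance, $g$ may be the distance to a category of images.

The depth does not appear in the theorem. An And-Or graph with shared nodes and depth $L$ unfolds into a tree with at most $s^{L+1}$ nodes. So the bound remains quasi-polynomial for graphs of polylogarithmic depth.

For the second result let $\Sigma=\{0,1\}$, and let every leaf be a constant. The tree then generates a clean template $y$, possibly one of exponentially many. We observe $x$, obtained by switching each site of $y$ independently with probability $q<1/2$. Let $\mathcal L_v\subset\{0,1\}^{S_v}$ be the set of templates that node $v$ can generate.

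**Definition 2.** The tree is *$c$-separated* if, for every Or-node $v$, templates of different children of $v$ differ in at least $c|S_v|$ sites.

**Theorem 2.** Suppose that the following conditions hold:

1. The tree has at most $s$ nodes and is $\kappa$-compact.
2. The tree is $c$-separated, and $c(1-2q)\ge\Delta>0$.
3. The region of every Or-node has at least $n_0$ sites, where
$$c\,n_0(1-2q)^2\ge24\ln\frac{2s}{\delta}.$$

There is an algorithm that receives $s,\kappa,\Delta,\delta$ and noisy examples, and runs in time $\exp(\operatorname{poly}(\ln(s/\delta)/(\kappa\Delta)))$. With probability at least $1-\delta$ it outputs a randomized map $\hat y$, computable within the same time, such that a new example satisfies
$$\Pr(\hat y(x)=y)\ge1-\delta .$$

The setting of [4] is the case of one Or-node, where $\kappa=1$ and $n_0=n$. Their algorithm is much faster in that case.

### 2.4 Sketch of the proof

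After masking, each cell depends on the rest of the image through a hidden state with at most $k$ values. Given the state of a cell, its label string is a mixture of at most $k^r$ products. This holds whatever encoders the children use. Step 3(b) covers all such mixtures by at most $K$ products.

These products need not resemble the true parts, because concentration makes identification unnecessary. A state that is not rare carries only $\ln(1/w)$ nats of information. Conditioning a product of $r$ labels on that much information changes only a fraction about $\sqrt{\ln(1/w)/r}$ of the labels. So each round adds $O(\alpha)$ to the error, and there are at most $h$ rounds.

## 3 Basic facts

We begin with three facts about product distributions on $[K]^r$.

**Proposition 1 (Marton [19]).** If $p$ is a product distribution and $\nu$ is any distribution, then $W(\nu,p)\le\sqrt{KL(\nu\|p)/(2r)}$.

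**Proposition 2 (Resampling).** Let $p_1,\dots,p_T$ be product distributions whose average $\bar M$ is positive. Draw $\sigma\sim\nu$, and then draw $t$ with probability proportional to $p_t(\sigma)$. Suppose that a set $U$ satisfies $\nu(U)\le\xi\le1/2$, and that $\nu\le C\bar M$ outside $U$. Then there is a random string $\sigma'$, whose law given $t$ is $p_t$, such that
$$E[D(\sigma,\sigma')]\le\xi+\sqrt{\frac{\ln(2C)}{2r}} .$$

The bound does not depend on $T$, and it depends on $C$ only logarithmically. A crude fit of the mixture is therefore enough.

**Proposition 3 (Best product).** Let $\phi:[K]^r\to\mathbb R$ take values in an interval of length $R\ge1$, and let $N=\lceil2r^2R^2\ln(4K)\rceil$. In time $K^{O(r^2N)}$ one can maximize
$$E_p[\phi]+\sum_i\operatorname{Ent}(p_i)$$
over product distributions $p=\bigotimes_ip_i$, up to an additive error $1$. Here $\operatorname{Ent}$ is the Shannon entropy in nats.

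Taking $\phi=\beta1_U+\ln\mu$ and $R=\beta+\ln(2K^r)$ implements the search in Step 3(b).

## 4 Key steps of the proof

### 4.1 Masking

**Definition 3.** A random image $x$ on $\Omega$ has *width $k$* if there are random variables $Z_A$, one for each cell, with the following properties. Each takes at most $k$ values, and $Z_\Omega$ is constant. If $A$ has children $B_1,\dots,B_r$, then the law of $x_A$ given $(Z_A,Z_{B_1},\dots,Z_{B_r})$ is $\bigotimes_iQ_{B_i,Z_{B_i}}$. Here $Q_{B,z}$ denotes the law of $x_B$ given $Z_B=z$.

**Proposition 4.** Step 1 blanks at most a fraction $\epsilon/2$ of the sites of $\Omega$. Under the assumptions of Theorem 1, the masked image has width $k$.

The proof of Theorem 1 uses nothing else about the tree. It is essential that $k$ does not depend on $r$.

### 4.2 Fitting one mixture

**Proposition 5.** The loop in Step 3(b) stops with $T\le3e^\beta/\alpha\le K$. Let $U$ be its final set, and let $\bar M=\frac1T\sum_tp_t$. If $\nu$ is a mixture of at most $k^r$ product distributions and $\nu\le2\mu/w$, then
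$$\nu(U)\le4\alpha,\qquad\text{and}\qquad\nu\le\frac{6}{w\alpha}\bar M\ \text{ outside }U .$$

So one list of $K$ products serves all hidden states that are not rare, although the algorithm never observes them.

### 4.3 One round

Let $Q$ be a distribution on $\Sigma^A$. A *matching* for $Q$ is a random triple $(x,t,y)$ such that $x\sim Q$, the label $t$ is produced from $x$ by the encoder of $A$, and the law of $y$ given $t$ is $H_{A,t}$. The *distortion* $e_A(Q)$ is the minimum of $E[D(x,y)]$ over all matchings. It is zero for bottom cells.

Let $P_A$ be the law of the content of $A$ as it is given to the encoders. We call the estimate $\hat\nu$ at $A$ *accurate* if, at every point, it is within $\alpha K^{-r}$ of the true law of the label string.

**Proposition 6.** Suppose that the estimate at $A$ is accurate. Let $Q=\sum_z\lambda_z\bigotimes_iQ^z_i$ be a mixture of at most $k^r$ products over the children of $A$, with $wQ\le P_A$. Then
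$$e_A(Q)\le5\alpha+\sum_z\lambda_z\,\frac1r\sum_ie_{B_i}(Q_i^z).$$

The distortion of the children enters with coefficient one, so earlier errors are never amplified.

### 4.4 All rounds

**Theorem 3.** Let $h\ge1$ and $k\ge|\Sigma|$ be any integers, and define $\alpha,w,b,r,\beta,K,m$ from them as in Section 2.2. Let $\Omega$ be a cube whose side is a power of two and at most $2^h$. Suppose that $x\sim P$ has width $k$. Then Steps 2–4, without masking, use time and examples at most
$$\operatorname{poly}(|\Omega|)\exp(\operatorname{poly}(h\ln(k/\delta)/\epsilon)).$$
With probability at least $1-\delta$, conclusions a) and b) of Theorem 1 hold with $\epsilon/2$ in place of $\epsilon$.

*Proof of Theorem 1.* The side of $\Omega$ is at most $4s\le2^h$. By Prop. 4, Theorem 3 applies to the masked image $x^\circ$, and $D(x,x^\circ)\le\epsilon/2$ always. The triangle inequality gives a). The bound $|g(x)-g(x^\circ)|\le\epsilon/2$ gives b). Finally, $h$ and $\ln k$ are polynomial in $\ln(s)/(\kappa\epsilon)$. This gives the running time and bounds the code length $r\lceil\log_2K\rceil$. $\Box$

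### 4.5 Recovering the templates

For a child $a$ of an Or-node $v$, let $\rho_a(x)$ be the least number of sites of $S_v$ in which $x$ differs from a member of $\mathcal L_a$. Put $\delta_1=\delta/(4s^2)$.

**Proposition 7.** Assume the conditions of Theorem 2, and fix an Or-node $v$. With probability at least $1-\delta_1$, either $v$ is inactive or its chosen child $a$ satisfies
$$\rho_{a'}(x)\ge\rho_a(x)+\tfrac12c(1-2q)|S_v|\qquad\text{for all other children }a'.$$

Thus every choice in the tree can be read from Lipschitz functions on a window of comparable size.

*Proof of Theorem 2.* Fix a site $j$, and let $x^j$ be $x$ with site $j$ set to $0$. This image is generated by a tree with the same regions, since only the leaf distributions change. For $0\le i\le\lceil\log_2\operatorname{side}(\Lambda)\rceil$, choose a window $\Omega_{j,i}$ of side $2^{i+1}$ that contains all sites at distance less than $2^i$ from $j$. Run Algorithm 1 for $x^j$ on each of these at most $h$ windows, with accuracy $\epsilon=\kappa\Delta4^{-d}/10$ and failure probability $\delta_1$. Assume that all runs succeed, and let $\tau_j$ be the tuple of the resulting codes of $x^j$.

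We first show that $\tau_j$ determines $y_j$. Let $v$ be an Or-node with $j\in S_v$, and choose $i$ with $2^{i-1}<\operatorname{side}(S_v)\le2^i$. Then
$$S_v\subset\Omega_{j,i},\qquad|S_v|\ge\kappa4^{-d}|\Omega_{j,i}| .$$
For each child $a$ of $v$, the function $\rho_a/|\Omega_{j,i}|$ is Lipschitz on this window. By Theorem 1 b), a function of $\tau_j$ estimates $\rho_a(x^j)$ within $\epsilon|\Omega_{j,i}|\le\Delta|S_v|/10$, except with probability $\delta_1$.

Replacing $x$ by $x^j$ reduces the gap in Prop. 7 by at most $2$. Condition 3 gives $c(1-2q)|S_v|\ge8$, so the gap remains at least $\Delta|S_v|/4$. Hence, if $v$ is active, its chosen child has the smallest estimate. Following these choices from the root, we reach the active leaf at $j$. There are at most $s$ Or-nodes and at most $s$ children in total. So some function $\varphi^*$ satisfies
$$\Pr(\varphi^*(\tau_j)\ne y_j)\le2s\delta_1 .$$

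The algorithm learns a substitute for $\varphi^*$. On fresh examples, it lets $\hat\varphi(\tau)$ be the majority value of $x_j$ among the examples with $\tau_j=\tau$. This minimizes the empirical error for predicting $x_j$ over all $2^V$ Boolean functions of $\tau_j$, where $V\le K^{rh}$ is the number of values of $\tau_j$. The switch at $j$ is independent of $(y,\tau_j)$. So every function $\varphi$ satisfies
$$\Pr(\varphi(\tau_j)\ne x_j)=q+(1-2q)\Pr(\varphi(\tau_j)\ne y_j).$$
By Hoeffding's inequality and a union bound, $O((V+\ln(1/\delta_1))/(\Delta\delta_1)^2)$ examples make all empirical errors accurate within $\Delta\delta_1/2$, except with probability $\delta_1$. Since $\Delta\le1-2q$, we then have
$$\Pr(\hat\varphi(\tau_j)\ne y_j)\le(2s+1)\delta_1 .$$

Do this for every site, and put $\hat y_j=\hat\varphi(\tau_j)$. Training fails with probability at most $n(h+1)\delta_1\le\delta$. If it succeeds, then $\Pr(\hat y\ne y)\le n(2s+1)\delta_1\le\delta$. The time bound follows from Theorem 1. $\Box$

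## 5 Examples

### 5.1 Hidden Markov models

Theorem 3 also applies outside And-Or trees. For a hidden Markov model, take $d=1$ and pad the sequence with blanks to a length that is a power of two. For a cell $A\ne\Omega$, let $Z_A$ be the pair of hidden states at its first and last sites. The Markov property gives the condition in Definition 3, and we obtain the following.

**Corollary 1.** Every hidden Markov model of length $n$ with $k_0$ hidden states can be learned within Wasserstein distance $\epsilon$, with probability $1-\delta$, from independent sequences in time $\exp(\operatorname{poly}(\ln(nk_0|\Sigma|/\delta)/\epsilon))$.

The transition and emission matrices may be singular and may vary with the position. The hypothesis is an And-Or graph.

### 5.2 Structure that low-order statistics miss

**Proposition 8.** For infinitely many $n$ there are two $1$-compact, $\frac14$-separated And-Or trees on a line of $n$ binary sites, each with $O(n^2)$ nodes, with the following property. Their distributions are at Wasserstein distance at least $1/4$, and they have the same marginals on all sets of up to $n^{\Omega(1/\ln\ln n)}$ sites.

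The construction is iterated secret sharing. It shows that moments of polylogarithmic order do not determine a tree even approximately. Algorithm 1 avoids this problem because each round uses statistics of learned labels.

### 5.3 Limits

A statistical query algorithm chooses functions $\psi$ with values in $[-1,1]$ and receives $E_P[\psi]$ up to a given tolerance. Such algorithms cannot achieve Theorem 1 in total variation. Indeed, the uniform distribution on the solutions of one parity equation is an And-Or tree with $O(n^2)$ nodes over dyadic intervals, and parities require exponentially many queries or exponentially small tolerance [11]. They also cannot achieve Theorem 1 in polynomial time.

**Proposition 9.** For infinitely many $s$, no algorithm with at most $s^{(\log_2s)/50}$ statistical queries of tolerance $s^{-(\log_2s)/50}$ learns all $1$-compact And-Or trees on a line, with at most $s$ nodes and $|\Sigma|\le s$, within Wasserstein distance $0.04$ with probability $1/2$.

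The hard instances are planted constraints of the kind used in [10, 23].

## 6 Discussion

We have shown that fitting one Or-And structure at a time, from small cells to large ones, learns every compact And-Or tree. Depth obstructs only the learning of constraints that can be satisfied by changing few sites. Separation rules out such constraints and makes the recovery of templates exact.

The results have limitations. The polynomial in the exponent is large, so Algorithm 1 is not practical as stated. The output is not the generating tree, and Theorem 2 does not estimate the distribution of the templates in total variation. Compactness excludes long thin parts. It remains open whether compactness can be removed, whether separated trees can be learned in total variation, and when the exhaustive search in Step 3(b) can be replaced by EM iterations.

## Appendix: Proofs

*Proof of Prop. 2.* Condition on $\sigma\notin U$. The law $\nu_1$ of $\sigma$ then satisfies $\nu_1\le2C\bar M$. The joint law of $(\sigma,t)$ is
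$$\nu_1(\sigma)\frac{p_t(\sigma)}{T\bar M(\sigma)}\le2C\,\frac{p_t(\sigma)}T .$$
So its divergence from the distribution $p_t(\sigma)/T$ is at most $\ln(2C)$. By the chain rule,
$$E_t\left[KL(\nu_1(\cdot\mid t)\,\|\,p_t)\right]\le\ln(2C).$$
For each $t$, generate $\sigma'$ from an optimal coupling of $\nu_1(\cdot\mid t)$ and $p_t$. By Prop. 1 and Jensen's inequality, the expected distance on this event is at most $\sqrt{\ln(2C)/(2r)}$.

If $\sigma\in U$, draw $\sigma'\sim p_t$ afresh. This adds at most $\xi$ to the expected distance. In both cases the law of $\sigma'$ given $t$ is $p_t$. $\Box$

*Proof of Prop. 3.* Enumerate all ways of choosing, for each $i\le r$, a list of $N$ strings $\tau^{i,1},\dots,\tau^{i,N}\in[K]^{r-i}$. There are at most $K^{r^2N}$ choices. For each choice, define $p_1,\dots,p_r$ in turn by
$$\psi_i(u)=\frac1N\sum_{j=1}^NE_{\sigma\sim p_1\otimes\cdots\otimes p_{i-1}}[\phi(\sigma,u,\tau^{i,j})],\qquad p_i(u)\propto e^{\psi_i(u)} .$$
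Evaluate the objective exactly and return the best product found.

We show that some choice is good. Let $p^*$ be a maximizer, and suppose that the first $i-1$ lists have been chosen. Let $\psi_i^*(u)$ be the expectation of $\phi$ when the $i$-th coordinate is $u$, the earlier coordinates follow $p_1,\dots,p_{i-1}$, and the later ones follow $p^*_{i+1},\dots,p^*_r$.

Draw the $i$-th list independently from $p_{i+1}^*\otimes\cdots\otimes p_r^*$. By Hoeffding's inequality, each $u$ satisfies
$$\Pr\left(|\psi_i(u)-\psi_i^*(u)|>\frac1{2r}\right)\le2e^{-N/(2r^2R^2)}\le\frac1{2K}.$$
So for some list $|\psi_i-\psi_i^*|\le1/(2r)$ everywhere. The distribution $p_i$ maximizes $E_\pi[\psi_i]+\operatorname{Ent}(\pi)$ over all $\pi$. Therefore
$$E_{p_i}[\psi_i^*]+\operatorname{Ent}(p_i)\ge E_{p_i^*}[\psi_i^*]+\operatorname{Ent}(p_i^*)-\frac1r .$$
Thus replacing $p_i^*$ by $p_i$, for $i=1,\dots,r$ in turn, lowers the objective by at most $1/r$ each time. $\Box$

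*Proof of Prop. 4.* Each level of cells blanks at most a fraction $2d\eta$ of the sites. The total is at most $2d\eta h=\epsilon/2$.

Generate the image by giving every Or-node an independent choice of child and every leaf an independent symbol, whether or not the node is active. Call these variables *seeds*. For a cell $B\ne\Omega$, say that an Or-node *crosses* $B$ if its region contains an unmasked site of $B$ and a site outside $B$. Let $Z_B$ record the active Or-nodes that cross $B$, together with their choices.

Every Or-node above a crossing node also crosses $B$. So $Z_B$ is a function of the seeds of the nodes that cross $B$. Consider the active path from the root to an unmasked site of $B$. Each Or-node on it either crosses $B$ or has its region inside $B$. Hence the masked content of $B$ is a function of $Z_B$ and of the *internal seeds* of $B$, meaning the seeds of the nodes whose regions lie in $B$.

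Let $A$ have children $B_1,\dots,B_r$. Their sets of internal seeds are disjoint. A node that crosses $A$ or some $B_i$ does not lie inside any child. So all these internal seeds are independent of $(Z_A,Z_{B_1},\dots,Z_{B_r})$. This gives the product form in Definition 3.

It remains to count the values of $Z_B$. Consider the active crossing Or-nodes that have no other such node below them. In a tree, a node determines the path above it. So $Z_B$ is determined by the set of chosen children of these lowest nodes. Their regions are disjoint, because the active paths to any two of them part at an And-node.

Put $\ell=\operatorname{side}(B)$. A crossing region has side greater than $\eta\ell$ and lying in $[1,s]$. So its side belongs to one of at most $h$ intervals $[u,2u)$ with $u\ge\eta\ell$. The crossing regions of one interval lie in a cube of side at most $\ell+4u$, and each has at least $\kappa u^d$ sites. At most $(\ell/u+4)^d/\kappa\le(5/\eta)^d/\kappa$ of them can be disjoint. Hence there are at most $J$ lowest nodes, and $Z_B$ takes at most $(s+1)^J=k$ values. $\Box$

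*Proof of Prop. 5.* Note that $\alpha\beta\ge1$. Suppose that $p$ is appended, and let
$$G=\{\sigma\in U:p(\sigma)\le e^\beta\mu(\sigma)\}.$$
On the support of $p$ we have
$$\beta1_U+\ln\frac\mu p\le\beta1_G+\frac\mu p .$$
Indeed, the left side is negative on $U\setminus G$, and elsewhere we use $\ln u\le u$. Taking expectations under $p$ gives $2\alpha\beta<F(p)\le\beta p(G)+1$. So $p(G)\ge\alpha$.

On $G$ we have $M<\mu$ and $e^{-\beta}p\le\mu$, so the updated $M$ is below $2\mu$ there. Hence $\sum_\sigma\min(M(\sigma),2\mu(\sigma))$ increases by at least $\alpha e^{-\beta}$. This sum never exceeds $2$. Therefore $T\le1+2e^\beta/\alpha\le3e^\beta/\alpha$.

When the loop stops, every product $p$ satisfies $F(p)\le2\alpha\beta+1\le3\alpha\beta$. Write $\nu=\sum_z\lambda_zp^z$ with all $\lambda_z>0$. Since $p^z\le2\mu/(w\lambda_z)$,
$$\sum_z\lambda_zKL(p^z\|\mu)\le\operatorname{Ent}(\lambda)+\ln\frac2w\le r\ln k+\ln\frac2w=\alpha\beta .$$
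Averaging the inequalities $F(p^z)\le3\alpha\beta$ gives $\nu(U)\le4\alpha$. Outside $U$,
$$\nu\le\frac2w\mu\le\frac2wM=\frac2wTe^{-\beta}\bar M\le\frac6{w\alpha}\bar M.\qquad\Box$$

*Proof of Prop. 6.* Draw $z\sim\lambda$. Given $z$, draw independent optimal matchings $(x_i,\sigma_i,y_i)$ for the distributions $Q_i^z$, and concatenate them into $(x,\sigma,y)$. Then $x\sim Q$, the string $\sigma$ is its label string, and
$$E[D(x,y)]=\sum_z\lambda_z\frac1r\sum_ie_{B_i}(Q_i^z).$$
Given $(z,\sigma)$, the law of $y$ is $H_\sigma$. The same therefore holds given $\sigma$ alone.

The law $\nu$ of $\sigma$ is a mixture of at most $k^r$ products. Let $\nu_P$ be the law of the label string under $P_A$. Since $wQ\le P_A$, we have $w\nu\le\nu_P$. Since the estimate is accurate, $\nu_P\le\hat\nu+K^{-r}=2\mu$. So Prop. 5 applies. Prop. 2, with $\xi=4\alpha\le1/2$ and $C=6/(w\alpha)$, gives a joint law of $(\sigma,t,\sigma')$ with
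$$E[D(\sigma,\sigma')]\le4\alpha+\sqrt{\frac{\ln(12/(w\alpha))}{2r}}\le5\alpha .$$

Draw $(t,\sigma')$ from this law given $\sigma$, conditionally independently of $(z,x,y)$. Then $t$ is produced from $x$ by the encoder of $A$. Given $(\sigma,t,\sigma')$, the law of $y$ is still $H_\sigma$.

Put $y_i'=y_i$ if $\sigma'_i=\sigma_i$, and otherwise draw $y_i'$ afresh from $H_{B_i,\sigma_i'}$. Given $(\sigma,t,\sigma')$, the law of $y'$ is $H_{\sigma'}$. So its law given $t$ is
$$\sum_{\sigma'}p_t(\sigma')H_{\sigma'}=H_{A,t},$$
and $(x,t,y')$ is a matching for $Q$. The children have equal sizes, so $D(x,y')\le D(x,y)+D(\sigma,\sigma')$. Taking expectations completes the proof. $\Box$

*Proof of Theorem 3.* The quantities $r$, $\beta$ and $\ln K$ are polynomial in $h\ln(k/\delta)/\epsilon$. There are at most $|\Omega|$ cells at which an estimate is made. Each uses $m$ examples and, by Prop. 5, at most $K$ calls to Prop. 3. This gives the running time.

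Each estimate uses fresh examples. By Hoeffding's inequality and a union bound, all estimates are accurate with probability at least $1-\delta$. Assume this event. If $\Omega$ is a bottom cell, then $\hat P$ is within $\alpha$ of $P$ in total variation and the code is exact, so we are done. Assume from now on that it is not.

For a cell $A\ne\Omega$ of height $j$, define the random variable
$$u_A=\max\left(0,\;e_A(Q_{A,Z_A})-5\alpha j\right)\in[0,1].$$
It is zero for bottom cells. Let $j\ge1$, and call a value $z$ rare if $\Pr(Z_A=z)<w$. If $z$ is not rare, then $wQ_{A,z}\le P_A$. By Definition 3, $Q_{A,z}$ is a mixture of at most $k^r$ products, indexed by the states of the children. So Prop. 6 gives
$$u_A\le1\{Z_A\text{ is rare}\}+E\left[\frac1r\sum_iu_{B_i}\;\Big|\;Z_A\right].$$
The rare values have total probability at most $kw$. By induction, $E[u_A]\le jkw$.

Now let $B_1,\dots,B_r$ be the children of $\Omega$. Their height is at most $h-1$. Put $\bar u=\frac1r\sum_iu_{B_i}$, so that $E[\bar u]\le hkw=\alpha\delta/4$.

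Draw the states $Z_{B_i}$ from their joint law, and then independent optimal matchings $(x_i,\sigma_i,y_i)$ for $Q_{B_i,Z_{B_i}}$. As in the previous proof, $x\sim P$, the string $\sigma$ is its code, and the law of $y$ given $\sigma$ is $H_\sigma$. Given the states, $D(x,y)$ is an average of $r$ independent variables in $[0,1]$, and its mean is at most $5\alpha(h-1)+\bar u$.

a) The estimate at the root is accurate, so the law of $y$ is within $\alpha$ of $\hat P$ in total variation. Hence
$$W(P,\hat P)\le5\alpha(h-1)+E[\bar u]+\alpha\le5\alpha h=\epsilon/2 .$$

b) We have $e^{-2r\alpha^2}\le\delta/12$. By Markov's inequality, $\bar u\le\alpha$ except with probability $\delta/4$. By Hoeffding's inequality, $D(x,y)$ exceeds its conditional mean by more than $\alpha$ with probability at most $\delta/12$.

Given $\sigma$, the blocks $y_i$ are independent, and changing one of them changes $g$ by at most $1/r$. By McDiarmid's inequality, $|g(y)-E_{H_\sigma}[g]|\le\alpha$ except with probability $\delta/6$. Outside these three events,
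$$|g(x)-E_{H_\sigma}[g]|\le5\alpha(h-1)+3\alpha\le\epsilon/2.\qquad\Box$$

*Proof of Prop. 7.* A member of $\mathcal L_v$ is determined by the chosen children of the lowest active Or-nodes in the subtree of $v$. These nodes have disjoint regions, so there are at most $|S_v|/n_0$ of them. Thus $|\mathcal L_v|\le(s+1)^{|S_v|/n_0}$.

Condition on all choices in the tree, and suppose that $v$ is active with chosen child $a$. Let $y'\in\mathcal L_{a'}$ with $a'\ne a$. It differs from $y$ in $u\ge c|S_v|$ sites of $S_v$. On $S_v$, the number of disagreements of $x$ with $y'$, minus the number with $y$, is a sum of $u$ independent $\pm1$ variables of mean $1-2q$. By Hoeffding's inequality it is below $(1-2q)u/2$ with probability at most $e^{-(1-2q)^2u/8}$.

By condition 3, the probability that this happens for some $y'$ is at most
$$\left[(s+1)e^{-cn_0(1-2q)^2/8}\right]^{|S_v|/n_0}\le(s+1)\left(\frac\delta{2s}\right)^3\le\delta_1 .$$
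Otherwise the claim holds, because $y$ restricted to $S_v$ belongs to $\mathcal L_a$. $\Box$

*Proof of Prop. 8.* Let $\mathbb F$ be a field with $f=2^u\ge4$ elements, and let $L=\lfloor(f-1)/2\rfloor$. For $z\in\mathbb F$, let the tree $G_0(z)$ generate the Hadamard codeword of $z$. These words have length $f$, and any two differ in half of their positions. Let $G_i(z)$ be an Or-node that chooses a uniform slope $\theta\in\mathbb F$. It then concatenates independent samples of $G_{i-1}(z+\theta a)$ over the $f-1$ nonzero elements $a$.

All regions of Or-nodes are intervals. The tree $G_L(z)$ has $n=f(f-1)^L$ sites and $O(f^{L+1}(f-1)^L)=O(n^2)$ nodes.

Two lines with different intercepts agree in at most one point. By induction, for $z\ne z'$ and $i\le L$, the templates of $G_i(z)$ and $G_i(z')$ differ in a fraction at least
$$\frac12\left(1-\frac1{f-1}\right)^i\ge\frac14$$
of the sites. So $G_L(0)$ and $G_L(1)$ are at Wasserstein distance at least $1/4$. Lines with the same intercept and different slopes differ at every nonzero point, so the trees are $\frac14$-separated.

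We claim that the marginal of $G_i(z)$ on a set of fewer than $2^i$ sites does not depend on $z$. This is trivial for $i=0$. For $i\ge1$, at most one of the concatenated pieces contains $2^{i-1}$ or more sites of the set. By induction, the marginals on the other pieces do not depend on their arguments. The argument $z+\theta a$ of the remaining piece is uniform. This proves the claim. Finally, $\ln n=\Theta(L\ln L)$, so $2^L=n^{\Theta(1/\ln\ln n)}$. $\Box$

*Proof of Prop. 9.* Let $n$ be large and even, let $\Sigma=\mathbb F_2^n$, and let $s=2^n$. The binary entropy of $0.1$ is below $0.47$. By the Gilbert-Varshamov bound there is a linear code $C\subset\mathbb F_2^n$ of dimension $n/2$ whose dual has minimum distance at least $n/10$.

For a tuple $a=(a_1,\dots,a_n)$ of nonzero elements of $\Sigma$, let $P_a$ be uniform on
$$\{x\in\Sigma^n:(\langle a_i,x_i\rangle)_{i\le n}\in C\}.$$
This is an Or-node over $2^{n/2}$ And-nodes of leaves, so the tree has at most $s$ nodes.

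Suppose that $a_i\ne a'_i$ for all $i$. Let $g(x)$ be the distance $D$ from $(\langle a_i,x_i\rangle)_i$ to $C$. It is Lipschitz and vanishes on the support of $P_a$. Under $P_{a'}$ these $n$ bits are uniform, so $g\ge0.1$ except with probability $2^{-0.03n}$. Thus $W(P_a,P_{a'})\ge0.09$. Consequently, if one hypothesis is within $0.04$ of both $P_a$ and $P_{a'}$, then $a$ and $a'$ share a coordinate. So a fixed hypothesis is accurate for at most a fraction $n/(2^n-1)$ of the tuples.

Let $\psi$ be a query, with Fourier coefficients $\hat\psi$. Its expectation under the uniform distribution is $\hat\psi(0)$, and
$$E_{P_a}[\psi]-\hat\psi(0)=\sum_{0\ne\gamma\in C^\perp}\hat\psi(\gamma_1a_1,\dots,\gamma_na_n).$$
For uniform $a$, each argument is uniform over at least $(2^n-1)^{n/10}$ characters. By Parseval's identity, the expected absolute value of the sum is at most $2^{n/2}(2^n-1)^{-n/20}\le2^{-n^2/21}$.

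Fix the random bits of the algorithm, and answer every query by $\hat\psi(0)$. By Markov's inequality and a union bound, these answers are valid for all tuples except a fraction $2^{2n^2/50-n^2/21}=o(1)$. They lead to a single hypothesis, which is accurate for a fraction $o(1)$ of the tuples. Averaging over the random bits, the algorithm succeeds with probability $o(1)$ on some $P_a$. $\Box$

## References

[1] I. Aden-Ali and H. Ashtiani. On the sample complexity of learning sum-product networks. AISTATS, 2020.

[2] S. Arora, D. Karger and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. STOC, 1995.

[3] T. Austin. Multi-variate correlation and mixtures of product measures. *Kybernetika*, 2020.

[4] A. Barbu, T. Wu and Y. N. Wu. Learning mixtures of Bernoulli templates by two-round EM with performance guarantee. *Electronic Journal of Statistics* 8, 3004–3030, 2014.

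[5] F. Cagnetta, L. Petrini, U. Tomasini, A. Favero and M. Wyart. How deep neural networks learn compositional data: the random hierarchy model. *Physical Review X*, 2024.

[6] S. Chen and A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. STOC, 2019.

[7] S. Dasgupta and L. Schulman. A two-round variant of EM for Gaussian mixtures. UAI, 2000.

[8] A. De, M. Saks and S. Tang. Noisy population recovery in polynomial time. FOCS, 2016.

[9] R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geometric and Functional Analysis*, 2018.

[10] V. Feldman, W. Perkins and S. Vempala. On the complexity of random satisfiability problems with planted solutions. STOC, 2015.

[11] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.

[12] R. Gens and P. Domingos. Learning the structure of sum-product networks. ICML, 2013.

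[13] V. Jain, F. Koehler and A. Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. STOC, 2019.

[14] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire and L. Sellie. On the learnability of discrete distributions. STOC, 1994.

[15] J. Leland and Y. Choi. Statistical guarantees for probabilistic circuit parameter learning. arXiv:2611.35434, 2026.

[16] J. Li and A. Barron. Mixture density estimation. NIPS, 1999.

[17] R. Lipton, E. Markakis and A. Mehta. Playing large games using simple strategies. ACM Conference on Electronic Commerce, 2003.

[18] E. Malach and S. Shalev-Shwartz. A provably correct algorithm for deep learning that actually works. arXiv preprint, 2018.

[19] K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 1986.

[20] E. Mossel. Deep learning and hierarchical generative models. arXiv preprint, 2016.

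[21] E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. *Annals of Applied Probability*, 2006.

[22] H. Poon and P. Domingos. Sum-product networks: a new deep architecture. UAI, 2011.

[23] V. Sharan, S. Kakade, P. Liang and G. Valiant. Prediction with a short memory. STOC, 2018.

[24] Z. Si and S.-C. Zhu. Learning AND-OR templates for object recognition and detection. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 2013.

[25] K. Tu, M. Pavlovskaia and S.-C. Zhu. Unsupervised structure learning of stochastic And-Or grammars. NIPS, 2013.

[26] S.-C. Zhu and D. Mumford. A stochastic grammar of images. *Foundations and Trends in Computer Graphics and Vision*, 2006.
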